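# Limits on the Convergence Rate of Exact Curve Search Methods with Small Bending

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how much can be gained by replacing the ray of steepest descent with a curve. A curve has bending at most $b$ if its velocity differs from the negative gradient by a relative amount of at most $b$. For every condition number $\kappa\ge2$ and every $b>0$ below a small absolute constant, we construct a strongly convex function of four variables with Lipschitz gradient, together with a starting point. On this problem, exact searches along curves of bending at most $b$ improve the exponent of the Kantorovich rate by a factor of at most $1+O(b^{2/3})$, even if the curves are chosen with complete knowledge of the function. For $\kappa\ge b^{-2}$ the power $2/3$ is sharp, and it is attained by a line search method that stores one previous direction. In contrast, for $b>1/2$ there always exist curves, depending on the function, that give a linear rate independent of $\kappa$.

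## Keywords

Unconstrained Optimization, Curve Search Method, Lower Bound, Convergence Rate

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is strongly convex with Lipschitz gradient and condition number $\kappa$. We write $x^*$ for the minimizer and set $f^*=f(x^*)$, $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A curve search method has the form

$$x_{k+1}=y_k(\alpha_k),\qquad y_k(0)=x_k,\qquad y_k'(0)=d_k, \tag{2}$$

where $y_k:[0,+\infty)\to R^n$ is continuously differentiable.

Xu, Tang and Shi [1] gave a general convergence theory for (2). They take $d_k$ gradient related, and their assumption (H2) asks that

$$\|y_k(\alpha)-x_k\|\le\gamma_1(\alpha),\qquad \|y_k'(\alpha)-d_k\|\le\gamma_2(\alpha)\|d_k\|, \tag{3}$$

where $\gamma_i(\alpha)\to0$ as $\alpha\to0$. They prove R-linear convergence to a nondegenerate minimizer, and they suggest that curves can outperform lines. It is natural to ask how far this linear rate can be improved by a good choice of curves, and how the answer depends on the amount of turning allowed in (3). We measure this amount by a number $b$ such that

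$$\|y_k'(\alpha)+g_k\|\le b\|g_k\|,\qquad 0\le\alpha\le\alpha_k. \tag{4}$$

For $b=0$ and exact search, (2) is steepest descent. It satisfies the sharp Kantorovich bound

$$f_k-f^*\le r^{2k}(f_0-f^*),\qquad r=\frac{\kappa-1}{\kappa+1}, \tag{5}$$

which was proved for nonquadratic functions by de Klerk, Glineur and Taylor ([2], Theorem 1.2). They also determined the effect of the *worst* lines satisfying (4), which is to replace $\kappa$ by $\kappa(1+b)/(1-b)$ ([2], Theorem 5.1). Our question concerns the *best* lines and curves. The planar zigzag of [2] [3] says nothing about it, because for any $b>0$ that example can be solved exactly in $O(1/b)$ steps (see Remark 2).

Other known lower bounds do not answer the question either. Oracle bounds [4] are of order $\sqrt\kappa$ and rely on the method's ignorance of $f$. Kuruzov, Dorofeev and Gasnikov [5] obtained bounds of order $\kappa$ for exact subspace methods with certain fixed memories, by forcing all these methods onto one trajectory. Condition (4), however, allows a solid cone of directions at every step. Asl and Overton [6] gave a zigzag that is stable under changes of the starting point and the step sizes, but it concerns exact gradient directions and a nonsmooth function. On the positive side, Donnini, Lapucci and Mansueto [7] showed that a search along parabolas can recover heavy-ball steps. Their curves are not required to satisfy (4).

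In this paper we prove three results. Here $b_0$, $C_1$ and $c_1$ are positive absolute constants.

1. Let $0<b\le b_0$ and $\kappa\ge2$. There are a function on $R^4$ and a starting point for which every exact curve search method satisfying (4) has
$$f_k-f^*\ge\tfrac12\,r^{2k(1+C_1b^{2/3})}(f_0-f^*),\qquad k\ge0 .$$
2. Let $0<b\le b_0$ and $\kappa\ge b^{-2}$. An explicit method with exact line search satisfies (4) and, for every problem (1), has
$$f_k-f^*\le2\,r^{2k(1+c_1b^{2/3})}(f_0-f^*),\qquad k\ge0 .$$
3. Let $1/2<b<1/\sqrt2$. For every problem (1) there exist curves satisfying (3) and (4) along which exact search gives $\|g_k\|\le(2b)^{-k}\|g_0\|$.

Thus a small fixed bending leaves the worst-case complexity $\kappa\log(1/\epsilon)$ unchanged, and it nearly preserves the leading constant. The constant $b_0$ given by our proofs is very small, and we do not compute it.

The paper proceeds as follows. Section 2 fixes the class of methods. Section 3 proves the lower bound, and Section 4 proves the matching convergence rate. Section 5 treats large bending, and Section 6 contains concluding remarks.

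## 2. Curve Search Method

After multiplying $f$ by a constant, we may make the following assumption.

**(H).** The function $f$ is $\mu$-strongly convex and $\nabla f$ is $1$-Lipschitz on $R^n$, where $\mu=1/\kappa$.

Under (H), the following inequalities hold for all $x,y$ (see [8], Section 2.1):

$$f(x)-f(y)-\nabla f(y)^T(x-y)\ge\max\left\{\tfrac12\|\nabla f(x)-\nabla f(y)\|^2,\ \tfrac\mu2\|x-y\|^2\right\}, \tag{6}$$

$$(\nabla f(x)-\nabla f(y))^T(x-y)\ge\|\nabla f(x)-\nabla f(y)\|^2. \tag{7}$$

**Definition 2.1.** Let $0<b<1$. The $k$-th step of (2) has *bending at most $b$* if (4) holds.

**Algorithm (A).**

Step 0. Take $x_0\in R^n$ and put $k:=0$.

Step 1. Stop if $g_k=0$.

Step 2. Choose a curve $y_k$, and a step size $\alpha_k>0$ given by one of the rules below, such that the step has bending at most $b$.

Step 3. Put $x_{k+1}=y_k(\alpha_k)$, increase $k$ by one and return to Step 1.

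We use three of the rules of [1] and keep their labels.

**(a) Exact Rule.** $\alpha_k$ minimizes $f(y_k(\alpha))$ over $\alpha>0$.

**(b) Approximate Exact Rule.** $\alpha_k$ is the first stationary point of $f(y_k(\alpha))$.

**(f) Strong Wolfe-type Rule, with $\beta\le b$.** $\alpha_k$ gives sufficient decrease and $|g_{k+1}^Ty_k'(\alpha_k)|\le\beta|g_k^Td_k|$.

No restriction is placed on the information or the work used in Step 2. If the algorithm stops, we set all later iterates equal to $x^*$.

**Remark 1.** Condition (4) holds if $d_k=-g_k$ and $\gamma_2\le b$ on $[0,\alpha_k]$. For example, the memory gradient curve $x_k-\alpha g_k-\alpha^2\|g_k\|g_{k-1}$ of [1] has bending $2\alpha_k\|g_{k-1}\|$. After $d_k$ is rescaled, (4) also holds for every ray that makes an angle of at most $\arcsin b$ with $-g_k$.

**Remark 2.** Let $f$ be a quadratic on $R^2$ and use exact line searches. Since $g_{k+1}\perp d_k$, each search line is obtained from the previous one by a rotation through $\pi/2+\theta_k$, and we may choose any $|\theta_k|\le\arcsin b$. After $O(1/b)$ steps we can therefore make $d_k$ an eigenvector of the Hessian. Then $g_{k+1}$ is zero or an eigenvector, and at most one more step reaches $x^*$.

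**Lemma 2.1.** Every step of Algorithm (A) satisfies

$$\|x_{k+1}-x_k+\alpha_kg_k\|\le b\alpha_k\|g_k\|,\qquad |g_k^Tg_{k+1}|\le b\|g_k\|\,(2\|g_k\|+\|g_{k+1}\|). \tag{8}$$

**Proof.** The first inequality follows by integrating (4). All three rules give $|g_{k+1}^Ty_k'(\alpha_k)|\le b(1+b)\|g_k\|^2$. Combining this with (4) at $\alpha=\alpha_k$ gives the second. □

To leave room for smoothing, we shall work with a slightly weaker condition.

**Definition 2.2.** A finite or infinite sequence $\{x_k\}$ is *admissible* if for each of its steps there is $\alpha_k>0$ with

$$\|x_{k+1}-x_k+\alpha_kg_k\|\le 2b\alpha_k\|g_k\|,\qquad |g_k^Tg_{k+1}|\le 4b\|g_k\|\,(\|g_k\|+\|g_{k+1}\|). \tag{9}$$

## 3. Lower Bound

### 3.1. The Objective Function

Let $\kappa\ge2$, so that $\mu\le1/2$ and $r\ge1/3$. Let $\Lambda$ be a large absolute constant, let $0<b\le\Lambda^{-9}$, and put

$$\delta=b^{1/3},\qquad \varepsilon=\Lambda\delta,\qquad c=\Lambda\delta^2 .$$

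We shall use without comment the relations

$$\delta^2\le c\le\varepsilon^2\le\delta\le\varepsilon\le\Lambda^{-2},\qquad c\varepsilon\le\delta^2 .$$

In this section the constants in $O(\cdot)$ are absolute. In particular, **they do not depend on $\Lambda$**, $\kappa$, $b$ or $k$. We require finitely many times that $\Lambda$ exceed an absolute constant.

Take unit vectors $u_0,u_1\in R^2$ with $u_0^Tu_1=-1/2$, and set $u_{k+2}=u_k$. Let $K\subset R\times R^2$ be the tetrahedron with vertices $(c,\pm\delta u_0)$ and $(-c,\pm\delta u_1)$. Define

$$\mathcal C=\{\sigma(\kappa,p)\mid\sigma\ge0,\ p\in K\}\subset R^4,\qquad f(x)=\frac\mu2\|x\|^2+\frac{1-\mu}2\operatorname{dist}(x,\mathcal C)^2 . \tag{10}$$

Squared distances to convex sets are a familiar ingredient of hard instances (e.g. [9]). What matters here is the shape of $K$.

The function (10) satisfies (H), with $x^*=0$ and $f^*=0$. If $\pi$ is the projection of $x$ onto $\mathcal C$ and $\nu=x-\pi$, then $\pi\perp\nu$ and

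$$f(x)=\tfrac\mu2\|\pi\|^2+\tfrac12\|\nu\|^2,\qquad\nabla f(x)=\mu\pi+\nu. \tag{11}$$

**Definition 3.1.** The iterate $x_k$ is *in position* if its vectors $\pi$ and $\nu$ have the form

$$\pi_k=\sigma_k\left(\kappa,\ (-1)^kc,\ \delta\eta_k\right),\qquad \nu_k=\sigma_k\left(-\mu m_k,\ (-1)^k\rho_k,\ \delta z_k\right). \tag{12}$$

Here $\sigma_k>0$, $1/2\le\rho_k\le2$, $m_k=c\rho_k+\delta^2\eta_k^Tz_k$, and $\eta_k$ is the projection of $\zeta_k:=\eta_k+z_k$ onto the segment $[-u_k,u_k]$. In this case we put

$$v_k=z_k+\mu\eta_k,\qquad a_k=\log\frac{\rho_k+\mu c}{1-\mu m_k}.$$

The iterate is *regular* if it is in position, $\|\zeta_k\|\le2$ and $|a_k|\le\varepsilon$.

By (11), an iterate in position has

$$g_k=\sigma_k\left(1-\mu m_k,\ (-1)^k(\rho_k+\mu c),\ \delta v_k\right). \tag{13}$$

For a regular iterate $m_k=O(c)$, hence $\rho_k=1+O(\varepsilon)$, and hence $m_k=c+O(\delta^2)$.

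We start from

$$x_0=\left(\kappa-\mu c,\ 1+c,\ \tfrac34\delta u_0\right). \tag{14}$$

The vector $\nu_0=(-\mu c,1,0)$ has nonpositive inner product with every point of $\mathcal C$ and is orthogonal to $x_0-\nu_0\in\mathcal C$. So $x_0$ is regular, with $\sigma_0=\rho_0=1$, $\zeta_0=\frac34u_0$ and $a_0=O(c)$.

The idea of the construction is as follows. The first two coordinates perform the classical zigzag, and $a_k$ measures its deviation from the slowest one. A method can change $|a_k|$ by about $b=\delta^3$ per step, and on a planar quadratic these changes accumulate. Here the last two coordinates carry an additional oscillation $\zeta_k$. The ends of the edges of $K$ keep it bounded (Lemma 3.2), and the thickness $c$ prevents the method from damping it (Lemma 3.3). This oscillation pulls $a_k$ back toward zero at a rate of order $\delta^2$ (Lemma 3.4).

### 3.2. One Step

**Lemma 3.1.** Assume that $x_k$ is regular and (9) holds. Then $x_{k+1}$ is in position, and

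$$a_k+a_{k+1}=\delta^2v_k^Tv_{k+1}+O(\delta^3)=O(\delta^2), \tag{15}$$

$$\zeta_{k+1}=(1-2\mu^2c)\,\eta_k-(e^{-2a_k}+2c)\,z_k+O(\delta^2), \tag{16}$$

$$\log\frac{\sigma_{k+1}}{\sigma_k}=\log r+\frac{2\mu}{1+\mu}a_k+O(\mu\varepsilon^2). \tag{17}$$

**Proof.** We drop the index $k$, mark the index $k+1$ by a prime, and write $\iota=(-1)^k$. By homogeneity we may take $\sigma=1$.

We first locate the step size. Every unit vector of $\mathcal C$ is within $O(\mu\delta)$ of the first coordinate vector. The projection of a point $y=(s,w)\in R\times R^3$ onto $\mathcal C$ has norm $\max\{y^Tu\mid u\in\mathcal C,\ \|u\|\le1\}$. This projection therefore equals $(\max\{s,0\},0)+O(\mu\delta\|y\|)$, and so

$$\nabla f(y)=(\psi(s),w)+O(\mu\delta\|y\|),\qquad\psi(s)=\min\{s,\mu s\}.$$

We have $x=(\kappa,\iota,0)+O(\varepsilon)$ and $g=(1,\iota,0)+O(\varepsilon)$. By the first part of (9),

$$x'=(\kappa-\alpha,\ \iota(1-\alpha),\ 0)+O(\varepsilon(1+\alpha)),$$

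$$g'=(\psi(\kappa-\alpha),\ \iota(1-\alpha),\ 0)+O(\varepsilon(1+\alpha)).$$

The second part of (9) now gives $\psi(\kappa-\alpha)+1-\alpha=O(\varepsilon(1+\alpha))$. The left side has slope at most $-1$ in $\alpha$ and vanishes at $2/(1+\mu)$. Hence $\alpha=2/(1+\mu)+O(\varepsilon)$, and both $1-\mu\alpha$ and $\alpha-1$ equal $r+O(\varepsilon)$.

Next we show that $x'$ is in position. Write $\pi'=\sigma'(\kappa,p')$ with $p'\in K$. The estimate for the projection gives $\sigma'=r+O(\varepsilon)$. Since $\nu'\perp\pi'$, we have $\nu'=\sigma'(-\mu q^Tp',q)$ for some $q\in R^3$. Since $\nu'^T(\kappa,p)\le0$ for all $p\in K$, the point $p'$ maximizes $q^Tp$ on $K$.

The last two coordinates of $x$ and $g$, and hence of $x'$, are $O(\delta)$. Thus $q=(-\iota\rho',\delta z')$ with $\rho'=1+O(\varepsilon)$ and $z'=O(1)$. At the two vertices of $K$ with first coordinate $-\iota c$ we have $q^Tp=c\rho'+O(\delta^2)$. At the other two we have $q^Tp=-c\rho'+O(\delta^2)$. As $c=\Lambda\delta^2$ and $\Lambda$ is large, $p'=(-\iota c,\delta\eta')$, where $\eta'$ maximizes the inner product with $z'$ on $[-u_{k+1},u_{k+1}]$. This says that $\eta'$ is the projection of $\eta'+z'$ onto that segment. So $x'$ is in position, and $m'=c+O(\delta^2)$.

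By (13) and (9),

$$(\rho+\mu c)(\rho'+\mu c)=(1-\mu m)(1-\mu m')+\delta^2v^Tv'+O(\delta^3).$$

Dividing by $(1-\mu m)(1-\mu m')$ and taking logarithms proves (15). Both $a-\log\rho$ and $a'-\log\rho'$ equal $2\mu c+O(\delta^2)$. Therefore

$$\rho'/\rho=e^{a'-a}+O(\delta^2)=e^{-2a}+O(\delta^2).$$

Finally, put $t=(\alpha-1)/(1-\mu\alpha)=1+O(\varepsilon)$ and $\gamma=\sigma'/(1-\mu\alpha)$. By (9) and (11),

$$\pi'+\nu'=(1-\mu\alpha)\left(\pi-t\nu+O(\delta^3)\right).$$

Comparing coordinates, we obtain

$$\gamma(1-\mu^2m')=1+t\mu^2m+O(\mu\delta^3),$$

$$\gamma(c+\rho')=t\rho-c+O(\delta^3),$$

$$\gamma\zeta'=\eta-tz+O(\delta^2).$$

The first equation gives $\gamma=1+2\mu^2c+O(\mu\delta^2)$. The second gives

$$t/\gamma=\rho'/\rho+2c+O(\delta^2)=e^{-2a}+2c+O(\delta^2).$$

The third then gives (16). Moreover $t-1=-2a+O(\varepsilon^2)$, and

$$\sigma'=\gamma\,\frac{1-\mu}{1+\mu t}=\gamma r\left(1+\frac{\mu(t-1)}{1+\mu}\right)^{-1},$$

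which proves (17). □

### 3.3. All Iterates Are Regular

For an iterate in position, put $X_k=u_k^T\zeta_k$ and define $E_k$ by $\eta_k=(X_k-E_k)u_k$. Thus $E_k$ has the sign of $X_k$, and $|E_k|=\max\{|X_k|-1,0\}$.

In the next three lemmas, $x_0,\dots,x_{N+1}$ is an admissible sequence starting from (14), and we assume the following.

**(P$_N$).** For $0\le j\le N$, the iterate $x_j$ is regular and $|E_j|\le\varepsilon$.

We first record some consequences. For $j\le N$, (16) gives

$$\zeta_{j+1}=(2-2a_j)(X_j-E_j)u_j-(1-2a_j)\zeta_j+O(\delta). \tag{18}$$

So $\zeta_{j+1}=R_j\zeta_j+O(\varepsilon)$, where $R_j=2u_ju_j^T-I$ is a reflection. In particular,

$$\|\zeta_{j+1}\|=\|\zeta_j\|+O(\varepsilon). \tag{19}$$

Taking the inner product of (18) with $u_j$ gives

$$u_j^T\zeta_{j+1}=X_j-2E_j+O(\delta). \tag{20}$$

For $1\le j\le N$, take the inner product of (18) with $u_{j+1}=u_{j-1}$ and use (20) with $j-1$ in place of $j$. This gives

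$$X_{j-1}+X_j+X_{j+1}=a_j(X_j+2X_{j-1})+E_j+2E_{j-1}+O(\delta).$$

Hence the sum of three consecutive terms of $X_0,\dots,X_{N+1}$ is $O(\varepsilon)$, and $X_{j+3}=X_j+O(\varepsilon)$ within this range. Since $\varepsilon^2\le\delta$, we can rewrite the last equation as

$$X_{j-1}+X_j+X_{j+1}=a_j(X_{j-1}-X_{j+1})+E_j+2E_{j-1}+O(\delta). \tag{21}$$

For any $\zeta,\tilde\zeta\in R^2$ we have

$$\zeta^T\tilde\zeta=\tfrac23\sum_u(u^T\zeta)(u^T\tilde\zeta),\qquad u\in\{u_0,\ u_1,\ -u_0-u_1\}. \tag{22}$$

By (20), (21) and (22),

$$\tfrac32\|\zeta_{j+1}\|^2=X_{j-1}^2+X_j^2+X_{j+1}^2+O(\varepsilon),\qquad1\le j\le N. \tag{23}$$

**Lemma 3.2.** If (P$_N$) holds, then $E_j=O(\delta)$ for $j\le N+1$, and $\|\zeta_{N+1}\|\le2$. Moreover, $X_{k+6}=X_k+O(\delta)$ for $0\le k\le N-5$.

**Proof.** For $j\le\min\{5,N+1\}$, (19) gives $\|\zeta_j\|=3/4+O(\varepsilon)<1$, so $E_j=0$.

Let $0\le k\le N-5$. Add the equations (21) for $j=k+2,k+5$ and subtract those for $j=k+1,k+4$. By (15), $a_{j+3}=-a_j+O(\delta^2)$, while the sequence $X$ has period three up to $O(\varepsilon)$. So the terms containing $a_j$ cancel up to $O(\delta)$, and

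$$X_{k+6}=X_k-2E_k+E_{k+1}+E_{k+2}-2E_{k+3}+E_{k+4}+E_{k+5}+O(\delta). \tag{24}$$

Suppose that $E_{k+6}>0$. Then $X_k$ and $X_{k+3}$ are at least $1-O(\varepsilon)$, so $E_k,E_{k+3}\ge0$. Since $X_{k+2}\ge-1-\varepsilon$, we have

$$X_{k+1}=-X_k-X_{k+2}+O(\varepsilon)\le O(\varepsilon),$$

and thus $E_{k+1}\le0$. In the same way $E_{k+2},E_{k+4},E_{k+5}\le0$. Now (24) gives

$$X_{k+6}\le X_k-E_k+O(\delta)\le1+O(\delta).$$

The case $E_{k+6}<0$ is symmetric. Therefore $E_j=O(\delta)$ for all $j\le N+1$.

The last assertion now follows from (24). The bound on $\zeta_{N+1}$ follows from (23) if $N\ge1$ and from (19) if $N=0$. □

**Lemma 3.3.** If (P$_N$) holds, then $\|\zeta_j\|\ge1/2$ for $j\le N$.

**Proof.** Define

$$B_i(a)=(1-2\mu^2c)\,u_iu_i^T-(e^{-2a}+2c)(I-u_iu_i^T),$$

and for even $k\le N$ put

$$M_k=B_1(-a_k)B_0(a_k),\qquad J_k=|\det(\zeta_k,\ M_k\zeta_k)|.$$

The quantity $J_k$ is a form of the classical Courant–Snyder invariant [10]. We have $M_k=R_1R_0+O(\varepsilon)$, and $R_1R_0$ is a rotation through $\pm2\pi/3$. Hence

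$$J_k=\tfrac{\sqrt3}2\|\zeta_k\|^2+O(\varepsilon). \tag{25}$$

Since $\mu\le1/2$,

$$\det M_k=(1-2\mu^2c)^2(e^{2a_k}+2c)(e^{-2a_k}+2c)\ge(1-c)(1+4c)\ge1+2c.$$

We show by induction that $J_k\ge1/4$. This holds for $k=0$ by (25). Let $k+2\le N$. If $J_k\ge1/2$, then $J_{k+2}\ge1/4$ by (19) and (25).

If $1/4\le J_k<1/2$, then $\|\zeta_k\|$ and $\|\zeta_{k+1}\|$ are less than $1$, so $E_k=E_{k+1}=0$. By (15) and (16),

$$\zeta_{k+2}=M_k\zeta_k+O(\delta^2),\qquad M_{k+2}=M_k+O(\delta^2).$$

Therefore, as $\Lambda$ is large,

$$J_{k+2}=(\det M_k)J_k+O(\delta^2)\ge J_k+\tfrac12\Lambda\delta^2-O(\delta^2)\ge J_k .$$

This completes the induction. By (25) and (19), $\|\zeta_j\|^2\ge1/(2\sqrt3)-O(\varepsilon)\ge1/4$ for all $j\le N$. □

**Lemma 3.4.** If (P$_N$) holds and $1\le k\le N-5$, then

$$|a_{k+6}|\le(1-\delta^2/8)\,|a_k|+O(\delta^3).$$

**Proof.** Put $\lambda=1-\mu\ge1/2$. All sums below run over $j=k,\dots,k+5$, and $\approx$ means equality up to $O(\delta)$.

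By Lemma 3.2 and (20), we have $v_i\approx\zeta_i-\lambda X_iu_i$ for $i\le N+1$, as well as $u_j^T\zeta_{j+1}\approx X_j$ and $u_{j+1}^T\zeta_j\approx X_{j-1}$. Computing $\zeta_j^T\zeta_{j+1}$ from (22), we obtain

$$v_j^Tv_{j+1}\approx\left(\tfrac43-\lambda\right)(X_j^2+X_{j-1}X_{j+1})+\tfrac23X_j(X_{j-1}+X_{j+1})-\tfrac{\lambda^2}2X_jX_{j+1}. \tag{26}$$

Let

$$S_0=\sum(-1)^{j-k}X_j^2,\qquad S_1=\sum(-1)^{j-k}X_jX_{j+1},$$

$$S_2=\sum(-1)^{j-k}X_{j-1}X_{j+1},\qquad W=\sum(X_{j+1}-X_{j-1})^2 .$$

Lemma 3.2 gives $X_{k+5}\approx X_{k-1}$ and $X_{k+6}\approx X_k$. So the index in these sums may be shifted cyclically at a cost of $O(\delta)$. For example, $\sum(-1)^{j-k}X_{j-1}X_j\approx-S_1$. Also, (15) gives $(-1)^{j-k}a_j=a_k+O(\delta^2)$.

Multiply (21) by $(-1)^{j-k}$ times $X_j$, $X_{j+1}$ and $X_{j-1}$ in turn, and sum over $j$. Since the terms $E_j$ and $E_{j-1}$ are $O(\delta)$, we find

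$$S_0\approx0,\qquad S_2+S_1-S_0\approx-\tfrac12a_kW,\qquad S_2-S_1-S_0\approx\tfrac12a_kW.$$

Thus $S_0\approx S_2\approx0$ and $S_1\approx-\frac12a_kW$. By (15) and (26),

$$a_k-a_{k+6}=\sum(-1)^{j-k}(a_j+a_{j+1})=\tfrac14\lambda^2\delta^2Wa_k+O(\delta^3).$$

Up to $O(\varepsilon)$, the sequence $X$ has period three and sums to zero over a period. Hence, by (23),

$$W=6(X_{k-1}^2+X_k^2+X_{k+1}^2)+O(\varepsilon)=9\|\zeta_{k+1}\|^2+O(\varepsilon).$$

By Lemma 3.3 and regularity, $2\le W\le37$. So $\delta^2/8\le\frac14\lambda^2\delta^2W\le1$, and the conclusion follows. □

**Theorem 3.1.** There are absolute constants $b_0,C_1>0$ with the following property. Let $\kappa\ge2$ and $0<b\le b_0$, and let $f$ and $x_0$ be given by (10) and (14). Then every admissible sequence starting from $x_0$, and in particular every sequence generated from $x_0$ by Algorithm (A), satisfies

$$f_k-f^*\ge\tfrac12\,r^{2k(1+C_1b^{2/3})}(f_0-f^*)\qquad\text{for all }k. \tag{27}$$

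**Proof.** We prove (P$_N$) by induction. It holds for $N=0$. Assume (P$_N$). By Lemmas 3.1 and 3.2, $x_{N+1}$ is in position, $\|\zeta_{N+1}\|\le2$, and $|E_{N+1}|=O(\delta)\le\Lambda\delta=\varepsilon$.

If $N\le5$, then (15) gives $|a_{N+1}|=O(c)\le\varepsilon$. If $N\ge6$, then Lemma 3.4 gives

$$|a_{N+1}|\le\varepsilon-\tfrac18\Lambda\delta^3+O(\delta^3)\le\varepsilon .$$

So (P$_{N+1}$) holds. We now fix $\Lambda$ large enough for all the estimates of this section and take $b_0=\Lambda^{-9}$.

By (15), $\sum_{j<k}a_j=O(\varepsilon+k\delta^2)$. Summing (17), we obtain

$$\log\sigma_k=k\log r+O(\varepsilon)+O(k\mu\varepsilon^2).$$

By (11) and (12), $f_k=\frac12(\kappa+1)\sigma_k^2(1+O(\varepsilon))$. Since $\log(1/r)\ge2\mu$ and $\varepsilon^2=\Lambda^2b^{2/3}$, inequality (27) follows. □

The function (10) is not twice differentiable at $x^*$, whereas the rate theorem of [1] assumes two continuous derivatives there. Over any prescribed number of iterations, extra smoothness does not help.

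**Corollary 3.1.** Let $\kappa\ge2$, $0<b\le b_0$ and $N\ge1$. There is a $C^\infty$ function on $R^4$ satisfying (H) on which every run of Algorithm (A) from (14) satisfies (27) for $k\le N$, with $1/3$ in place of $1/2$.

**Proof.** Let $f$ be the function (10), let $\ell$ be the right side of (27) at $k=N$, and put $\tau=\frac b{10}\sqrt{2\mu\ell}$. Let $\tilde f$ be the convolution of $f$ with a smooth, even probability density supported in the ball of radius $\tau$. Then $\tilde f$ satisfies (H), and

$$\|\nabla\tilde f-\nabla f\|\le\tau,\qquad0\le\tilde f-f\le\tau^2/2\le\ell/100 .$$

Run Algorithm (A) on $\tilde f$, and suppose that $x_0,\dots,x_k$ is admissible for $f$, where $k<N$. By Theorem 3.1, $f(x_k)\ge\ell$. Hence $\|\nabla f(x_k)\|\ge\sqrt{2\mu\ell}=10\tau/b$, and so (8) for $\tilde f$ implies (9) for $f$.

By induction, $x_0,\dots,x_N$ is admissible for $f$. The result follows from (27) and the bound on $\tilde f-f$. □

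## 4. Convergence Rate of an Implementable Version

We now show that the power $2/3$ in (27) is sharp for large $\kappa$. Like the memory gradient curve of [11], the following method uses the previous direction. It does so with an alternating sign, so that a planar zigzag is always rotated the same way.

**Algorithm (B).** Use rule (a) on the ray $y_k(\alpha)=x_k+\alpha d_k$, where $d_0=-g_0$ and

$$d_k=-g_k+(-1)^k\,b\,\|g_k\|\,\frac{d_{k-1}}{\|d_{k-1}\|},\qquad k\ge1. \tag{28}$$

This is an instance of Algorithm (A), and it does not use $\kappa$. It satisfies $g_{k+1}^Td_k=0$ and $g_k^Td_k=-\|g_k\|^2$.

In this section we assume (H), with $b$ sufficiently small and $\kappa\ge b^{-2}$. The constants in $O(\cdot)$ are again absolute. For the iterates of Algorithm (B) we put

$$\Delta_k=f_k-f_{k+1},\qquad D_k=|\Delta_k-2|+b,\qquad A_k=\|g_k\|^2-2,$$

$$e_k=\frac{x_k-x^*}{\|x_k-x^*\|},\qquad h_k=g_k+g_{k+1}-2e_k .$$

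**Lemma 4.1.** Assume that $2\mu(f_{k+1}-f^*)\ge1-b$ and $\Delta_k\le3$. Then $\|e_{k+1}-e_k\|=O(b)$, $g_k^Tg_{k+1}=O(b)$, and

$$\|h_k\|^2\le A_k+A_{k+1}+O(b),\qquad A_k+A_{k+1}\le2(\Delta_k-2)+O(b), \tag{29}$$

$$A_k^2+A_{k+1}^2=O(D_k). \tag{30}$$

**Proof.** By (6) and the exactness of the search,

$$\|g_k-g_{k+1}\|^2\le2\Delta_k,\qquad\|x_k-x_{k+1}\|^2\le6\kappa,\qquad|g_k^Tg_{k+1}|\le b\|g_k\|\|g_{k+1}\|.$$

Hence both gradients are $O(1)$, $g_k^Tg_{k+1}=O(b)$, and the second part of (29) holds.

For $j=k,k+1$, (6) gives

$$g_j^T(x_j-x^*)\ge f_j-f^*+\tfrac\mu2\|x_j-x^*\|^2 .$$

This has two consequences. First, $\|x_j-x^*\|\ge(f_j-f^*)/\|g_j\|$, which is at least a constant multiple of $\kappa$. So $\|e_{k+1}-e_k\|=O(\kappa^{-1/2})=O(b)$. Second, $g_j^Te_j\ge\sqrt{2\mu(f_j-f^*)}\ge1-b$. Therefore $g_j^Te_k\ge1-O(b)$, and expanding $\|h_k\|^2$ gives the first part of (29).

Finally, for $j=k,k+1$,

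$$\|g_j\|^2=2g_j^Te_k+g_j^Th_k+O(b)\ge2-O(\sqrt{D_k}).$$

Together with $A_k+A_{k+1}\le O(D_k)$ and $D_k\le3$, this proves (30). □

**Lemma 4.2.** Let $T=\lceil b^{-2/3}\rceil$ and $N=8T$. There is an absolute constant $\omega>0$ such that, for all sufficiently small $b$ and every even $l$,

$$f_{l+N}-f^*\le\left(1-2\mu(2N+\omega)\right)(f_l-f^*). \tag{31}$$

**Proof.** We choose $\omega$ small first, and then $b$ small in terms of $\omega$. The constants in $O(\cdot)$ do not depend on $\omega$.

We may assume $f_l>f^*$. Replacing $f(x)$ by $s^{-2}f(sx)$ preserves (H) and only rescales the iterates, so we may assume $f_l-f^*=\kappa/2$. We renumber the iterates so that $l=0$, which preserves parity.

Suppose that (31) fails, so that $f_0-f_N<2N+\omega$. Since $\mu N=O(b^{4/3})$, we have $2\mu(f_N-f^*)\ge1-b$. For every $k<N$, either $\Delta_k>3$ or (29) applies. In both cases $\Delta_k\ge2-O(b)$. Hence

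$$\sum_{k<N}D_k\le\omega+O(Nb)\le2\omega. \tag{32}$$

In particular, Lemma 4.1 applies for all $k<N$, and $A_k=O(\sqrt\omega)$ for $k\le N$.

For $k\le N-2$, put $w_k=g_{k+2}-g_k$ and $\hat D_k=D_k+D_{k+1}$. Since $w_k=h_{k+1}-h_k+O(b)$, (29) gives the two bounds

$$\|w_k\|^2=O(\hat D_k),\qquad\|w_k\|^2=O(|A_k|+|A_{k+1}|+|A_{k+2}|+b). \tag{33}$$

We next bound the step sizes for $k\le N-2$. By (6),

$$\alpha_k\|g_k\|^2\ge\Delta_k+\tfrac12\|g_k-g_{k+1}\|^2=4+O(\sqrt\omega),$$

so $\alpha_k\ge1$. By convexity and $g_{k+2}^Td_{k+1}=0$,

$$\Delta_k+\Delta_{k+1}\ge-\alpha_kg_{k+2}^Td_k=\alpha_k\left(2+\tfrac12(A_k+A_{k+2}-\|w_k\|^2)+O(b)\right).$$

Therefore

$$1\le\alpha_k\le2+O(|A_k|+|A_{k+2}|+\hat D_k)\le3. \tag{34}$$

For $k\le N-3$, inequality (7) applied to $x_{k+2}$ and $x_k$ gives

$$\|w_k\|^2\le-\alpha_kw_k^Tg_k-\alpha_{k+1}w_k^Tg_{k+1}+O(b\|w_k\|).$$

Since $2w_k^Tg_k=A_{k+2}-A_k-\|w_k\|^2$, it follows that

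$$\alpha_k(A_{k+2}-A_k)\le(\alpha_k-2)\|w_k\|^2-2\alpha_{k+1}w_k^Tg_{k+1}+O(b\sqrt\omega). \tag{35}$$

We now use the signs in (28). For $1\le j\le N-1$ we have $g_{j+1}=g_{j-1}+O(\sqrt\omega)$ and $d_{j-1}=-g_{j-1}+O(b)$. So $g_{j+1}^Td_j=0$ gives

$$g_j^Tg_{j+1}=(-1)^jb\|g_j\|\frac{g_{j+1}^Td_{j-1}}{\|d_{j-1}\|}=-(-1)^jb\left(2+O(\sqrt\omega)\right).$$

Thus $w_k^Tg_{k+1}=(-1)^kb(4+O(\sqrt\omega))$ for $1\le k\le N-3$. Put $Q_k=\max\{\alpha_k-2,0\}\|w_k\|^2$. For these $k$, (34) and (35) yield

$$A_{k+2}-A_k\le\begin{cases}-2b+Q_k,&k\text{ even},\\ O(b)+Q_k,&k\text{ odd}.\end{cases} \tag{36}$$

By (32), there is $p\in\{2,4,\dots,2T\}$ with $D_p\le2\omega/T$. By (30) and $b^2T^3\ge1$,

$$|A_p|+|A_{p+1}|=O(\sqrt{\omega/T})=O(\sqrt\omega\,bT).$$

Let $\bar A$ be the maximum of $|A_k|$ over $p\le k\le p+4T+1$, and note that $p+4T+1\le N-1$. For $p\le k\le p+4T-1$, (34) and the two bounds in (33) give

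$$Q_k\le O(\bar A)\|w_k\|^2+O(\hat D_k)\|w_k\|^2=O\left((\bar A+b)\hat D_k\right).$$

By (32), the sum of these $Q_k$ is $O(\omega(\bar A+b))$.

Summing (36) over each parity separately gives $A_k\le O(bT+\omega\bar A)$ for $p\le k\le p+4T+1$. By (29), $A_k+A_{k+1}\ge-O(b)$, so the same bound holds for $-A_k$. As $\omega$ is small, we conclude that $\bar A=O(bT)$.

Summing (36) over even indices once more, we obtain

$$A_{p+2j}\le-2bj+O(\sqrt\omega\,bT)\le-bT,\qquad T\le j\le2T.$$

Hence $\sum_{k<N}A_k^2\ge b^2T^3\ge1$. By (30) and (32), however, this sum is $O(\omega)$. For small $\omega$ this is a contradiction. □

**Theorem 4.1.** There are absolute constants $b_0,c_1>0$ with the following property. Assume that (H) holds, $0<b\le b_0$ and $\kappa\ge b^{-2}$. Then, in every dimension and from every starting point, Algorithm (B) satisfies

$$f_k-f^*\le2\,r^{2k(1+c_1b^{2/3})}(f_0-f^*),\qquad k\ge0. \tag{37}$$

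**Proof.** The factor in (31) is at most $\exp\left(-4\mu N(1+\frac\omega{2N})\right)$. We have $N\le16b^{-2/3}$ and $\log(1/r^2)=4\mu(1+O(b^4))$. So for small $b$ the factor is at most $r^{2N(1+c_1b^{2/3})}$, where $c_1=\omega/64$.

This proves (37), without the factor $2$, when $k$ is a multiple of $N$. The general case follows because $\{f_k\}$ is nonincreasing and $r^{-2N(1+c_1b^{2/3})}=e^{O(\mu N)}\le2$. □

We take $b_0$ to be the smaller of the constants in Theorems 3.1 and 4.1.

## 5. Some Curves with Large Bending

The lower bound cannot be extended to all $b<1$. The curves below are built from a proximal step [12]. Finding them requires global information about $f$, so the result is an existence statement and does not conflict with the oracle bounds of [4].

**Theorem 5.1.** Assume that (H) holds and $1/2<b<1/\sqrt2$. From every starting point, the curves in Algorithm (A) can be chosen so that they satisfy (3), rules (a) and (b) select the same step, and

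$$\|g_{k+1}\|\le\frac1{2b}\|g_k\|,\qquad k\ge0.$$

**Proof.** Write $x=x_k$ and $g=g_k\ne0$, and put $\tau=\frac1{2b^2}-1>0$. For $h>0$, let $s=s(h)$ minimize

$$f(x+s)+\tau g^Ts+\frac{\|s\|^2}{2h},$$

and let $G=\nabla f(x+s)$. Then $s=-h(\tau g+G)$. By strong convexity, $s(h)$ is continuous and bounded. Hence $G\to g$ as $h\to0$, and $G\to-\tau g$ as $h\to\infty$. We can therefore fix $h$ such that

$$g^TG=b\|g\|\|G\|.$$

If $G=0$, the ray of steepest descent passes through $x^*$, and we use this ray. Otherwise put $q=\|G\|/\|g\|$. We have $g^Ts<0$ and $G^Ts<0$. Strong convexity gives $(G-g)^Ts>0$, that is,

$$q^2+(\tau-1)bq-\tau<0.$$

The positive root of this quadratic is $1/(2b)$, so $q<1/(2b)$.

The angle $\varphi$ between $s$ and $-g$ satisfies

$$\tan\varphi=\frac{q\sqrt{1-b^2}}{\tau+bq}<\frac b{\sqrt{1-b^2}},$$

because the middle expression increases with $q$ and equals the right side at $q=1/(2b)$. Let $\bar d$ be the projection of $-g$ onto the line spanned by $s$. Then $\|\bar d+g\|<b\|g\|$, $G^T\bar d<0$, and $s=\bar\alpha\bar d$ with $\bar\alpha>0$. Let $t$ be the projection of $-g$ onto $G^\perp$, so that $\|t+g\|=b\|g\|$.

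For small $\epsilon>0$, define $d$ by $(\bar\alpha-\epsilon/2)d+(\epsilon/2)t=s$. Then $d=\bar d+O(\epsilon)$, where the constants may now depend on $f$, $x$ and $b$. Define $y$ by $y(0)=x$ and the following velocity: $y'=d$ on $[0,\bar\alpha-\epsilon]$, $y'=t$ on $[\bar\alpha,+\infty)$, and $y'$ is affine in between. Then $y(\bar\alpha)=x+s$, and (4) holds for small $\epsilon$.

Put $\phi(\alpha)=f(y(\alpha))$. For $\alpha\le\bar\alpha-\epsilon$, convexity along the segment from $x$ to $x+s$ gives

$$\phi'(\alpha)\le G^T\bar d+O(\epsilon)<0.$$

For $0<\xi\le1$, the Lipschitz continuity of $\nabla f$ and $G^Tt=0$ give

$$\phi'(\bar\alpha-\epsilon\xi)=\xi\left(G^Td+O(\epsilon)\right)<0.$$

Finally $\phi'(\bar\alpha)=0$, and $\phi'>0$ beyond $\bar\alpha$ by strong convexity. So both rules select $\bar\alpha$, and $g_{k+1}=G$.

It remains to check (3). We have $\bar\alpha\|g\|\ge\|s\|\ge\|G-g\|\ge\sqrt{1-b^2}\,\|g\|$, so for small $\epsilon$ the curve is straight on $[0,1/2]$. Also $\|y'-d\|\le2b\|g\|\le5\|d\|$ everywhere. Thus (3) holds with $\gamma_1(\alpha)=2\|g_0\|\alpha$ and $\gamma_2(\alpha)=10\alpha$. □

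## 6. Conclusions

In this paper we bounded the improvement that slightly bent curves can bring to the worst-case linear rate of exact curve search. For small $b$ and every $\kappa\ge2$, a single problem in four variables holds all methods of bending at most $b$ to within a factor $1+O(b^{2/3})$ of the Kantorovich exponent. For $\kappa\ge b^{-2}$ the best possible factor is $1+\Theta(b^{2/3})$. In this range, complete knowledge of the function and the freedom to use curves give no higher order of gain than the lines (28). The gain is nevertheless of larger order than the loss of order $b$ caused by the worst lines [2].

Several questions remain open. The worst-case complexity ceases to be of order $\kappa$ somewhere between $b_0$ and $1/2$, and we have not located this point. We have not shown that the power $2/3$ is sharp when $\kappa<b^{-2}$. Our lower bound also does not cover the Armijo, limited exact, Goldstein or weak Wolfe rules, or the strong Wolfe rule with a large constant $\beta$.

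## References

[1] Xu, Z., Tang, Y. and Shi, Z.-J. (2016) Global Convergence of Curve Search Methods for Unconstrained Optimization. *Applied Mathematics*, **7**, 721-735.

[2] de Klerk, E., Glineur, F. and Taylor, A.B. (2017) On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions. *Optimization Letters*, **11**, 1185-1199.

[3] Akaike, H. (1959) On a Successive Transformation of Probability Distribution and Its Application to the Analysis of the Optimum Gradient Method. *Annals of the Institute of Statistical Mathematics*, **11**, 1-16.

[4] Nemirovsky, A.S. and Yudin, D.B. (1983) Problem Complexity and Method Efficiency in Optimization. Wiley, New York.

[5] Kuruzov, I., Dorofeev, I. and Gasnikov, A. (2026) Forgetting Matters: When Subspace Optimization Accelerates without the Strong Convexity Parameter. arXiv:2611.00727.

[6] Asl, A. and Overton, M.L. (2017) Analysis of the Gradient Method with an Armijo-Wolfe Line Search on a Class of Nonsmooth Convex Functions. arXiv:1711.08517.

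[7] Donnini, F., Lapucci, M. and Mansueto, P. (2025) Efficient Globalization of Heavy-Ball Type Methods for Unconstrained Optimization Based on Curve Searches. arXiv:2505.19705.

[8] Nesterov, Y. (2004) Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston.

[9] Drori, Y. (2017) The Exact Information-Based Complexity of Smooth Convex Minimization. *Journal of Complexity*, **39**, 1-16.

[10] Courant, E.D. and Snyder, H.S. (1958) Theory of the Alternating-Gradient Synchrotron. *Annals of Physics*, **3**, 1-48.

[11] Shi, Z.J. and Shen, J. (2005) A New Descent Algorithm with Curve Search Rule. *Applied Mathematics and Computation*, **161**, 753-768.

[12] Rockafellar, R.T. (1976) Monotone Operators and the Proximal Point Algorithm. *SIAM Journal on Control and Optimization*, **14**, 877-898.
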